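# One factor too many: overfitted matrix completion for causal inference in panel data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SCAD and MCP penalties do not shrink large singular values, so least-squares fits of fixed rank can be local minima of penalized matrix completion. We ask what such a fit imputes when its rank is too high. In complete panels, extra factors are known to be asymptotically harmless.

We show that under staggered adoption, with Gaussian noise and strong factors, the imputation keeps its rate if and only if, at every adoption date, the share of treated units is smaller than the share of elapsed time. In that case we compute the exact cost of each extra factor, and the estimated treatment effect keeps its normal limit. Otherwise every overfitted rank gives a local minimum of the SCAD and MCP problems. For concave adoption curves we obtain the exact limit laws. A single extra factor gives the estimated effect Cauchy tails with one adoption date, makes it inconsistent with three, and makes it diverge with four.

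**Keywords:** Staggered adoption, Overestimated rank, SCAD, Local minimum, Phase transition, Causal effect

# Chapter 1. Introduction

A policy is often evaluated by fitting a low-rank matrix to the untreated cells of an $N\times T$ panel and imputing the treated cells. Athey et al. [2021] use the nuclear norm penalty for this. Kim [2023] replaces it by SCAD or MCP, which are flat at large singular values. Kim notes that the resulting problem has multiple local minima, and studies its global minimum and an oracle estimator. We ask what the other local minima look like.

One would not expect a fit with too many factors to be among them. A factor fitted to noise of level $\sigma$ should have singular value about $\sigma(\sqrt N+\sqrt T)$, and the penalty is tuned to remove such values. However, the loss sees only the control cells, while the penalty sees the whole matrix. We show that a factor fitted to noise can have ordinary size on the control cells and be enormous on the treated cells. The adoption pattern alone decides whether this happens.

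This paper has two goals: (1) to determine the patterns for which an overestimated rank is harmless, and (2) to find limit laws when it is not.

There are three contributions. First, we give a necessary and sufficient condition for the overfitted imputation to keep its rate, with the exact constant. Second, we show that the same condition decides whether overfitted fits are local minima of the penalized problem. Third, we derive the limit law of the estimated treatment effect under this condition and for all concave adoption curves. For simultaneous adoption, this covers every design except the critical one.

Chapter 2 reviews earlier work, Chapter 3 states the results, and Chapter 4 concludes. Proofs are in Appendix A.

# Chapter 2. Review: low-rank models with an overestimated rank

## 2.1 Complete or randomly sampled panels

Moon and Weidner [2015] proved that, in a balanced panel regression with Gaussian errors, extra factors leave the limit law of the slope unchanged. Barigozzi and Cho [2020], Fan and Liao [2022] and Liao et al. [2026] study overestimated factor models. The last paper justifies the practice of using an upper bound on the number of factors. Choi et al. [2023] give inference for matrix completion that is robust to an overestimated rank. They use externally chosen projections and assume that the observation indicators are i.i.d. over time, which excludes irreversible adoption.

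## 2.2 Block and staggered structures

Bai and Ng [2021], Choi and Yuan [2024], Yan and Wainwright [2024] and Su and Wang [2025] obtain normal limits with the rank known or consistently estimated. Capponi and Stojnic [2024] study a phase transition for nuclear norm completion of a missing block. That transition is driven by the geometry of the signal, whereas ours is driven by noise and occurs even with no signal. For general patterns a best low-rank fit need not exist [Gillis and Glineur, 2011]. We know of no earlier limit theory for overfitted least squares under block or staggered adoption.

## 2.3 Borrowed tools

The use of the spacing of the top noise eigenvalues follows Moon and Weidner [2015]. Our upper bound on the fit to noise rests on Bandeira et al. [2023], and our lower bound adapts Gaussian bidiagonalization [Silverstein, 1985]. With one extra factor, that leading-order calculation is a ground-state problem for a multi-species spherical spin glass [cf. Huang and Sellke, 2023].

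Our threshold turns out to be the classical condition under which the pattern can be rescaled to constant row sums and constant column sums [Rothblum and Schneider, 1989]. Explicit rescalings of triangular tables go back to Bishop and Fienberg [1969]. For the Sudakov–Fernique, Chevet and Hanson–Wright inequalities, see Vershynin [2018].

# Chapter 3. Overfitted matrix completion for causal inference in panel data

## 3.1 Setup and notation

We use the model of Kim [2023]:
$$Y_{it}=L^*_{it}+\varepsilon_{it}+(\theta^*+\delta_{it})W_{it}.$$
The units form $m\ge2$ cohorts of sizes $N_1,\dots,N_m$. Time is divided into consecutive periods of lengths $T_1,\dots,T_m$. Cohort $a$ is untreated in periods $1,\dots,a$ and treated afterwards. Thus block $(a,b)$ belongs to the control set $\mathcal O$ exactly when $b\le a$. There are $m-1$ adoption dates, and $m=2$ is the block structure.

We write $A_{ab}$ for block $(a,b)$ of a matrix $A$, $\xi_l(A)$ for its $l$-th singular value, and $\|A\|_{tr}$ for its nuclear norm. The operator $\mathcal P_{\mathcal O}$ sets treated cells to zero, and $n_t$ is the number of treated cells. All limits are as $N\to\infty$.

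**Assumption 3.1.1.** *The design is deterministic, $m$ is fixed, $N_a/N\to\nu_a>0$ and $T_a/N\to\tau_a>0$.*

**Assumption 3.1.2.** *$L^*=U^*\Xi^*V^{*\top}$ (compact SVD) has fixed rank $r\ge0$. If $r\geq1$, then $\|L^*\|_{op}\le CN$ and $\xi_r(L^*_{m1})\ge cN$.*

**Assumption 3.1.3.** *The $\varepsilon_{it}$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$ fixed. The $\delta_{it}$ are i.i.d. with mean $0$ and variance $\sigma_\delta^2$, independent of $\varepsilon$.*

The share of treated units and the share of elapsed time at the $a$-th adoption date are
$$\pi_a=\nu_1+\dots+\nu_a,\qquad t_a=\frac{\tau_1+\dots+\tau_a}{\tau_1+\dots+\tau_m},$$
with $\pi_0=0$.

**Definition 1.** *The design is* late *if $\pi_a<t_a$ for all $1\le a<m$. It is* concave *if $\nu_1/\tau_1>\dots>\nu_m/\tau_m$.*

A block design is late if $\pi_1<t_1$ and concave if $\pi_1>t_1$. Both kinds occur among the simulation designs of Kim [2023, Section 3.6.1].

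## 3.2 The estimators

For a working rank $q$, define
$$\widehat L_q=\operatorname*{argmin}_{\operatorname{rank}L\le q}\|\mathcal P_{\mathcal O}(Y-L)\|_F,\qquad \widehat\theta_q=\frac{\langle W,Y-\widehat L_q\rangle}{n_t}.$$
This is also the interactive fixed effects imputation estimator [Liu et al., 2024] without additive effects. The following proposition, proved in Appendix A.2.5, shows that it is well defined.

**Proposition 3.2.1.** *Suppose that all $N_a,T_a\ge q$ and that the control outcomes have a joint density. Then almost surely $\widehat L_q$ exists, is unique and has rank $q$.*

The penalized objective, normalized as in Kim [2023, (2.11)], is
$$F_\lambda(L)=\tfrac12\|\mathcal P_{\mathcal O}(Y-L)\|_F^2+\sum_l g_\lambda(\xi_l(L)),$$
where $g_\lambda$ is SCAD or MCP with a fixed parameter $\gamma$. We use only that $g_\lambda(0)=0$, that $g_\lambda'(0+)=\lambda$, that $g_\lambda'>0$ on $(0,\gamma\lambda)$, and that $g_\lambda$ is constant beyond $\gamma\lambda$.

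## 3.3 Theoretical results

Throughout, Assumptions 3.1.1–3.1.3 hold and the number $k\ge1$ of extra factors is fixed.

### 3.3.1 Recovery of the potential control outcomes

The first two theorems are proved in Appendix A.1.3.

**Theorem 3.3.1.** *In every design, $\|\widehat L_r-L^*\|_F$ and $\|\mathcal P_{\mathcal O}(\widehat L_{r+k}-L^*)\|_F$ are $O_P(\sqrt N)$. Moreover,*
$$\frac{\|\widehat L_{r+k}-\widehat L_r\|_F^2}{k\sigma^2(\sqrt N+\sqrt T)^2}\ \xrightarrow{\ p\ }\ \begin{cases}\mathcal I:=\dfrac{\prod_{a=1}^{m}(t_a-\pi_{a-1})}{\prod_{a=1}^{m-1}(t_a-\pi_a)}&\text{if the design is late,}\\[3mm] \infty&\text{otherwise.}\end{cases}$$

In a complete panel the corresponding limit is $1$. For a late block design, $\mathcal I=(1-\nu_1\tau_2/(\nu_2\tau_1))^{-1}$. The error on the control cells has its usual order in every design, so the failure is confined to the imputed cells.

For a concave design, put
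$$h_a=\frac{\sqrt{\nu_a}}{\sqrt{\nu_a}+\sqrt{\tau_a}},\qquad c_N=\prod_{a=1}^m(\sqrt{N_a}+\sqrt{T_a})\prod_{a=1}^{m-1}(h_a-h_{a+1})\ \asymp\ N^{m/2}.$$

**Theorem 3.3.2.** *In a concave design,*
$$\frac{\|\widehat L_{r+k}-L^*\|_F}{\sigma c_N}\ \xrightarrow{\ d\ }\ \|G_1^{-1}\cdots G_{m-1}^{-1}\|_F,$$
*where the $G_a$ are independent $k\times k$ standard Gaussian matrices.*

For $m=2$ we have $c_N\sim\sqrt{N_1T_2}-\sqrt{N_2T_1}$. With one extra factor, the root mean squared error on the treated cells therefore converges in law to
$$\sigma\Big(1-\sqrt{\nu_2\tau_1/(\nu_1\tau_2)}\Big)\Big/|Z|,\qquad Z\sim\mathcal N(0,1).$$

The proof shows why. The extra factor fits the top singular pair of the noise separately in each block $(a,a)$, with size of order $\sqrt N$. Consecutive fits are joined through block $(a+1,a)$ by a Gaussian coefficient of order one. Imputation multiplies the former and divides by the latter.

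The next theorem, proved in Appendix A.1.4, returns to the penalized problem.

**Theorem 3.3.3.** *There is a constant $C_0$, independent of $k$, for which each of the following holds with probability tending to one. Here $C_1>C_0$ is any constant and $\bar\lambda_N=o(N)$ is any sequence.*

*(i) In every design, $\widehat L_r$ is a local minimum of $F_\lambda$ for all $\lambda\in[C_0\sqrt N,\bar\lambda_N]$.*

*(ii) If the design is late, $\widehat L_{r+k}$ is not a local minimum for any $\lambda\ge C_0\sqrt N$.*

*(iii) If the design is not late, $\widehat L_{r+k}$ is a local minimum for all $\lambda\in[C_0\sqrt N,C_1\sqrt N]$. If it is concave, this holds for all $\lambda\in[C_0\sqrt N,\bar\lambda_N]$.*

In a concave design, therefore, the number of inconsistent local minima tends to infinity, and raising $\lambda$ within $o(N)$ does not remove them.

### 3.3.2 Estimation of the average treatment effect

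Let $\mathcal T^*=\{U^*A^\top+BV^{*\top}\}$ be the tangent space at $L^*$. Let $\Omega^*$ be the element of $\mathcal P_{\mathcal O}\mathcal T^*$ with $W-\Omega^*\perp\mathcal T^*$, and put
$$V_N=\frac{n_t(\sigma^2+\sigma_\delta^2)+\sigma^2\|\Omega^*\|_F^2}{n_t^2}\asymp N^{-2}.$$
Let $\Pi_U$ be the diagonal block of $U^*U^{*\top}$ for cohort $1$, and $\Pi_V$ that of $V^*V^{*\top}$ for period $m$. Define the bounded factor $\ell\ge1$ by
$$\ell^2=\frac{\mathbf 1^\top(I-\Pi_U)^{-1}\mathbf 1}{N_1}\cdot\frac{\mathbf 1^\top(I-\Pi_V)^{-1}\mathbf 1}{T_m}.$$
The following theorem is proved in Appendix A.1.5.

**Theorem 3.3.4.** *(i) In every design, $(\widehat\theta_r-\theta^*)/\sqrt{V_N}\xrightarrow{d}\mathcal N(0,1)$.*

*(ii) In a late design, $\widehat\theta_{r+k}-\widehat\theta_r=o_P(1/N)$, so $\widehat\theta_{r+k}$ has the same limit.*

*(iii) In a concave design, jointly with (i) and independently of its limit,*
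$$\frac{n_t(\widehat\theta_{r+k}-\widehat\theta_r)}{\sigma\ell c_N}\ \xrightarrow{\ d\ }\ \frac{\phi^\top\psi}{Z_1\cdots Z_{m-1}},$$
*where $\phi,\psi\sim\mathcal N(0,I_k)$ and $Z_a\sim\mathcal N(0,1)$ are independent.*

Part (i) is of the known type reviewed in Section 2.2 and serves as a benchmark. By (iii), overfitting adds an error of exact order $N^{m/2-2}$. For $m=2$ this is the order of the standard error, and the limit is a $\chi_k$ variable times an independent Cauchy variable. For $m=4$ the estimator is inconsistent, and for $m\ge5$ it diverges.

# Chapter 4. Conclusions

A generous choice of rank preserves the rate of least-squares imputation exactly when the adoption curve stays below the diagonal. This can be checked before any outcome is observed.

The results have the following limits.

- They assume Gaussian noise, strong factors and finitely many adoption dates.
- For designs that are neither late nor concave, we prove that the imputation loses its rate, but obtain no exact order and no limit law for $\widehat\theta_{r+k}$.
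- Theorem 3.3.3 concerns the problem without a max-norm constraint. It does not say which local minimum an algorithm finds.
- We report no simulations. The constant $\prod_a(h_a-h_{a+1})$ can be small, so the growth in Theorem 3.3.2 may be visible only in large panels.

# Bibliography

S. Athey, M. Bayati, N. Doudchenko, G. Imbens and K. Khosravi. Matrix completion methods for causal panel data models. *JASA*, 116, 2021.

J. Bai and S. Ng. Matrix completion, counterfactuals, and factor analysis of missing data. *JASA*, 116, 2021.

A. Bandeira, M. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 234, 2023. Numbering as in the preprint arXiv:2108.06312.

M. Barigozzi and H. Cho. Consistent estimation of high-dimensional factor models when the factor number is over-estimated. *Electron. J. Stat.*, 14, 2020.

Y. Bishop and S. Fienberg. Incomplete two-dimensional contingency tables. *Biometrics*, 25, 1969.

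A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau and J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.*, 19, 2014.

A. Capponi and M. Stojnic. Exact error in matrix completion: approximately low-rank structures and missing blocks. arXiv:2401.00578, 2024.

J. Choi, H. Kwon and Y. Liao. Inference for low-rank models without estimating the rank. arXiv:2311.16440, 2023.

J. Choi and M. Yuan. Matrix completion when missing is not at random and its applications in causal panel data models. *JASA*, 2024.

J. Fan and Y. Liao. Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *JASA*, 117, 2022.

N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 32, 2011.

B. Huang and M. Sellke. Algorithmic threshold for multi-species spherical spin glasses. Preprint, 2023.

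B. Y. Kim. *Nonconvex penalized matrix completion methods for causal inference in panel data.* PhD thesis, Seoul National University, 2023.

Y. Liao, X. Tong, W. Wang and D. Xiu. Fixed-order PCA: theory for overestimated factor models. arXiv:2605.18448, 2026.

L. Liu, Y. Wang and Y. Xu. A practical guide to counterfactual estimators for causal inference with time-series cross-sectional data. *Am. J. Polit. Sci.*, 68, 2024.

H. R. Moon and M. Weidner. Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica*, 83, 2015.

J. Ramírez, B. Rider and B. Virág. Beta ensembles, stochastic Airy spectrum, and a diffusion. *J. Amer. Math. Soc.*, 24, 2011.

U. Rothblum and H. Schneider. Scalings of matrices which have prespecified row sums and column sums via optimization. *Linear Algebra Appl.*, 114/115, 1989.

J. Silverstein. The smallest eigenvalue of a large dimensional Wishart matrix. *Ann. Probab.*, 13, 1985.

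L. Su and F. Wang. Inference for large dimensional factor models under general missing data patterns. *J. Econometrics*, 2025.

R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

Y. Yan and M. Wainwright. Entrywise inference for missing panel data: a simple and instance-optimal approach. arXiv:2401.13665, 2024.

# Appendix A

We set $\sigma=1$ by scaling. "With high probability" means with probability tending to one.

## A.1 Proof of Theorems

### A.1.1 Three lemmas on pure noise

Let $X$ be standard Gaussian on $\mathcal O$ and zero elsewhere, and let $M$ range over matrices of rank at most $k$. We use the following notation.

- $M^o=\mathcal P_{\mathcal O}M$, and $M_{a\bullet}=(M_{ab})_{b\le a}$ and $M_{\bullet b}=(M_{ab})_{a\ge b}$ are the observed strips.
- $R_a$ is the submatrix with cohorts $\ge a$ and periods $\le a$. Likewise $R_a'$ has cohorts $>a$ and periods $\le a$.
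- $M_{ab}=P_aK_{ab}Q_b^\top$, where the *frames* $P_a,Q_b$ have $k$ orthonormal columns.

Define
$$\Phi(M)=2\langle X,M^o\rangle-\|M^o\|_F^2,\qquad \operatorname{exc}(M)=\sup\Phi-\Phi(M).$$
Call $M$ *near-optimal* if $\operatorname{exc}(M)\le N^{-1/4}$. Statements about near-optimal matrices are uniform over them. Since $\operatorname{rank}M^o\le mk$, they satisfy $\|M^o\|_F=O_P(\sqrt N)$.

Take the least concave majorant of the points $(\tau_1+\dots+\tau_a,\pi_a)$, $0\le a\le m$. Write its slope on the $a$-th interval as $h_a^2/(1-h_a)^2$ with $h_a\in(0,1)$. Then $h_a$ is nonincreasing, and it agrees with Section 3.3.1 for concave designs. Put
$$\rho_a=\frac{\nu_a}{h_a^2},\qquad\kappa_a=\frac{\tau_a}{(1-h_a)^2},\qquad d_a=\sum_{b\le a}(\kappa_b-\rho_b).$$
Summing along each linear piece shows that $h_a^2d_a$ is the vertical gap between the majorant and the $a$-th point. Hence $d_a\ge0$ and $d_0=d_m=0$. The design is late exactly when $d_1,\dots,d_{m-1}>0$, and all $d_a$ vanish in a concave design.

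**Lemma A.1.1.** *We have $\sup\Phi=kN\sum_a\rho_a+o_P(N)$. For near-optimal $M$ and $l\le k$, in probability,*
$$\frac{\xi_l^2(M_{a\bullet})}N\to\rho_a,\quad\frac{\xi_l^2(M_{\bullet a})}N\to\kappa_a,\quad\frac{\xi_l^2(R_a')}N\to d_a,\quad\frac{\xi_l^2(M)}N\to\kappa_1\prod_{a<m}\Big(1+\frac{\kappa_{a+1}}{d_a}\Big)\in(0,\infty].$$

**Lemma A.1.2.** *Let $p$ be a deterministic unit vector and $\epsilon>0$ a constant. Uniformly over all $M$,*
$$\|p^\top M_{a\bullet}\|^2\le O_P(1)+\epsilon\sqrt N\operatorname{exc}(M).$$
*The same bound holds for $\|M_{\bullet b}\,p\|^2$.*

Let $\widehat P_a,\widehat Q_a$ hold the top $k$ left and right singular vectors of $X_{aa}$. For deterministic unit vectors $p,p'$, put
$$G_a=\widehat P_{a+1}^\top X_{a+1,a}\widehat Q_a,\qquad H=G_1^{-1}\cdots G_{m-1}^{-1},\qquad J=\sqrt{N_1T_m}\;p^\top\widehat P_1H\widehat Q_m^\top p'.$$

**Lemma A.1.3.** *In a concave design, near-optimal $M$ satisfy $\|M_{ab}\|_F=o_P(c_N)$ for $(a,b)\ne(1,m)$, and*
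$$\xi_l(M_{1m})=c_N(\xi_l(H)+o_P(1)),\qquad\sqrt{N_1T_m}\;p^\top M_{1m}p'=c_N(J+o_P(1)).$$
*The $G_a$ are independent standard Gaussian matrices, and $J\xrightarrow{d}\phi^\top\psi/(Z_1\cdots Z_{m-1})$.*

### A.1.2 Removing the signal

Let $\bar L$ be any matrix satisfying Assumption 3.1.2. Let $\mathcal T$ be its tangent space and $\mathcal K=\mathcal P_{\mathcal O}\mathcal T$. Choose orthonormal bases as follows.

- $U=[U_1,\dots,U_m]$ spans $\operatorname{col}(\bar L)^\perp$, and $[U_a,\dots,U_m]$ spans the vectors in that space supported on cohorts $\ge a$.
- $V=[V_1,\dots,V_m]$ spans $\operatorname{row}(\bar L)^\perp$, and $[V_1,\dots,V_b]$ spans the vectors in that space supported on periods $\le b$.
- $U_0$ and $V_0$ span the column and row spaces of $\bar L_{m1}$, padded with zeros.

The matrix $U^\top\Delta V$ has the original block sizes, except that $N_m$ and $T_1$ are reduced by $r$. Put
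$$w(\Delta)=\|U_0^\top\Delta\|_F+\|\Delta V_0\|_F\le2\|\mathcal P_{\mathcal O}\Delta\|_F.$$
By Assumption 3.1.2, the square matrices $[U_0,U]$ and $[V_0,V]$ have bounded inverses. Applying this to the whole panel, and to each rectangle of cohorts $\ge a$ and periods $\le a$, gives
$$\|\Delta\|_F\le C\big(w(\Delta)+\|U^\top\Delta V\|_F\big),\qquad\|\mathcal P_{\mathcal O}\Delta\|_F\le C\big(w(\Delta)+\|(U^\top\Delta V)^o\|_F\big).\tag{A.1}$$
In particular, $\mathcal P_{\mathcal O}$ is bounded below on $\mathcal T$, so $\dim\mathcal K=r(N+T-r)$. Matrices $U_aKV_b^\top$ with $b\le a$ are supported on $\mathcal O$ and orthogonal to $\mathcal K$. Counting dimensions yields the orthogonal decomposition
$$\mathcal P_{\mathcal O}\Delta=\Pi_{\mathcal K}\Delta+U(U^\top\Delta V)^oV^\top.\tag{A.2}$$

We now choose $\bar L$. Write $L^*=AB^\top$ with $A=U^*\Xi^{*1/2}$ and $B=V^*\Xi^{*1/2}$, and let $\mathcal K^*=\mathcal P_{\mathcal O}\mathcal T^*$. By (A.1) applied to $L^*$, there are linear functions $\dot A,\dot B$ of $\Pi_{\mathcal K^*}\varepsilon$, of operator norm $O(N^{-1/2})$, such that
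$$\mathcal P_{\mathcal O}(\dot AB^\top+A\dot B^\top)=\Pi_{\mathcal K^*}\varepsilon.$$
With high probability $\|\dot A\|_F+\|\dot B\|_F\le C$. Set
$$\bar L=(A+\dot A)(B+\dot B)^\top,\qquad X=(U^\top(Y-\bar L)V)^o.$$
Then $\|\bar L-L^*\|_F\le C\sqrt N$ and
$$\mathcal P_{\mathcal O}(Y-\bar L)=\varepsilon^\perp-\mathcal P_{\mathcal O}(\dot A\dot B^\top),\qquad\varepsilon^\perp=(\mathcal P_{\mathcal O}-\Pi_{\mathcal K^*})\varepsilon.\tag{A.3}$$

Let $\mathcal H=\Pi_{\mathcal T}\mathcal P_{\mathcal O}\Pi_{\mathcal T}$. Then $\Pi_{\mathcal K}=\mathcal P_{\mathcal O}\mathcal H^+\mathcal P_{\mathcal O}$, and the analogue of $\Omega^*$ at $\bar L$ is $\Omega=\mathcal P_{\mathcal O}\mathcal H^+W$. The pseudoinverse $\mathcal H^+$ is bounded and $\|\Pi_{\mathcal T}-\Pi_{\mathcal T^*}\|_{op}=O(N^{-1/2})$. Hence
$$\|\Pi_{\mathcal K}-\Pi_{\mathcal K^*}\|_{op}=O(N^{-1/2}),\qquad\|\Omega\|_F=O(N),\qquad\|\Omega-\Omega^*\|_F=O(\sqrt N).\tag{A.4}$$

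We condition on $\Pi_{\mathcal K^*}\varepsilon$ and on all noise in the treated cells, which are independent of $\varepsilon^\perp$. We may then regard $\bar L$ as a deterministic sequence obeying these bounds.

**Lemma A.1.4.** *(i) The conditional law of $X$ is contiguous to the standard Gaussian law. The laws of $(\|H\|_F,J)$ under the two differ by $o(1)$ in total variation.*

*(ii) For $k\ge0$, let $\Delta=\widehat L_{r+k}-\bar L$. There is $M$ of rank at most $k$ with $\operatorname{exc}(M)=O_P(N^{-1/2})$ and*
$$\|U^\top\Delta V-M\|_F=O_P(1/N),\quad w(\Delta)+\|\Pi_{\mathcal K}\Delta\|_F=O_P(1),\quad\|\Pi_{\mathcal K}(Y-\widehat L_{r+k})\|_F=o_P(1).$$
*For $k\ge1$, we have $\xi_{r+k}(\widehat L_{r+k})\ge c\min\{N,\xi_k(M)\}$ with high probability.*

By contiguity, the $O_P$ and $o_P$ statements of Lemmas A.1.1–A.1.3 apply to this $X$ and $M$.

### A.1.3 Proof of Theorems 3.3.1 and 3.3.2

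Lemma A.1.4 with $k=0$ and (A.1) give $\|\widehat L_r-\bar L\|_F=O_P(1)$. This proves the first rate. The rate on the control cells follows from (A.2).

Now let $k\ge1$. For a deterministic unit vector $p$, Lemmas A.1.1 and A.1.2 give
$$\|P_a^\top p\|\le\frac{\|p^\top M_{a\bullet}\|}{\xi_k(M_{a\bullet})}=O_P(N^{-1/2}),\tag{A.5}$$
and likewise for $Q_b$. Hence $w(UMV^\top)=O_P(N^{-1/2})\|M\|_F$. By (A.1),
$$\|\widehat L_{r+k}-\widehat L_r-UMV^\top\|_F=o_P(\|M\|_F).\tag{A.6}$$

In a late design, put $\tau=\sum_a\tau_a$. Then
$$d_a=(1+\sqrt\tau)^2(t_a-\pi_a),\qquad d_{a-1}+\kappa_a=(1+\sqrt\tau)^2(t_a-\pi_{a-1}).$$
The last limit in Lemma A.1.1 is therefore $(1+\sqrt\tau)^2\mathcal I$. In any other design it is infinite. This proves Theorem 3.3.1. Theorem 3.3.2 follows from (A.6) and Lemmas A.1.3 and A.1.4(i). □

### A.1.4 Proof of Theorem 3.3.3

Suppose that $\xi_q(\widehat L_q)>\gamma\lambda$ (vacuous if $q=0$) and $\|\mathcal P_{\mathcal O}(Y-\widehat L_q)\|_{op}<\lambda$. Write a matrix near $\widehat L_q$ as $L'+L''$, where $L'$ is its rank-$q$ truncation. Convexity of the loss gives
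$$F_\lambda(L'+L'')\ge F_\lambda(L')+\big(\lambda-o(1)-\|\mathcal P_{\mathcal O}(Y-L')\|_{op}\big)\|L''\|_{tr},$$
where $o(1)$ refers to shrinking the neighbourhood. Also $F_\lambda(L')\ge F_\lambda(\widehat L_q)$, since the two have the same penalty. So $\widehat L_q$ is a local minimum.

For $q=r+k$ with $k\ge0$, (A.2) bounds the operator norm of the residual by
$$\|\mathcal P_{\mathcal O}\varepsilon\|_{op}+\|\bar L-L^*\|_F+\|M^o\|_{op}+O_P(1).$$
Lemma A.1.1 gives $\|M^o\|_{op}^2\le N\sum_a\rho_a+o_P(N)$. The bound is thus below $C_0\sqrt N$ with high probability, with $C_0$ independent of $k$.

Since $\xi_r(\widehat L_r)\ge cN$, part (i) follows. If the design is not late, then $\xi_k(M)/\sqrt N\to\infty$ in probability. If it is concave, Lemma A.1.3 gives $N/\xi_k(M)=O_P(1)$. The last claim of Lemma A.1.4 now gives (iii).

In a late design, (A.6) gives, with high probability,
$$0<\xi_{r+k}(\widehat L_{r+k})\le\|\widehat L_{r+k}-\widehat L_r\|_{op}\le2\sqrt{\mathcal I}(\sqrt N+\sqrt T).$$
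This is below $\gamma\lambda$ once $C_0$ is large. Decreasing that singular value lowers the penalty at first order and changes the loss only at second order. This proves (ii). □

### A.1.5 Proof of Theorem 3.3.4

Since $W-\Omega\perp\mathcal T$, we can write $W=\Omega+U\widetilde WV^\top$. The matrix $\widetilde W$ has bounded rank and norm $O(N)$. Lemma A.1.4 gives, for $k\ge0$,
$$\langle W,\widehat L_{r+k}-\bar L\rangle=\langle\Omega,Y-\bar L\rangle+\langle\widetilde W,M\rangle+o_P(N).\tag{A.7}$$

(i) Take $k=0$. We have $\langle W,\bar L-L^*\rangle=\langle\Omega^*,\varepsilon\rangle+\langle W,\dot A\dot B^\top\rangle$. Also $\langle\Omega,\varepsilon^\perp\rangle=\langle\Omega-\Omega^*,\varepsilon^\perp\rangle=O_P(\sqrt N)$. With (A.3) and (A.4), this gives
$$\langle W,\widehat L_r-L^*\rangle=\langle\Omega^*,\varepsilon\rangle+\langle W-\Omega^*,\dot A\dot B^\top\rangle+o_P(N).$$
The matrix $W-\Omega^*$ is deterministic, with bounded rank and norm $O(N)$. Unconditionally, $\dot A^\top p$ and $\dot B^\top p'$ are $O_P(N^{-1/2})$ for deterministic unit vectors. The middle term is therefore $O_P(1)$, and
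$$n_t(\widehat\theta_r-\theta^*)=\langle W,\varepsilon+\delta\rangle-\langle\Omega^*,\varepsilon\rangle+o_P(N).$$
The two leading terms are independent, and the central limit theorem gives (i). Both are functions of the conditioning variables, which gives the independence claimed in (iii).

(ii) By (A.7), $n_t(\widehat\theta_r-\widehat\theta_{r+k})=\langle\widetilde W,M\rangle+o_P(N)$. Applying (A.5) on both sides of each block gives $\langle\widetilde W_{ab},M_{ab}\rangle=O_P(\|M_{ab}\|_F)$. In a late design this is $O_P(\sqrt N)$.

(iii) Only block $(1,m)$ contributes at order $c_N$. Let $U'$ consist of the cohort-$1$ rows of $U_1$, and $V'$ of the period-$m$ rows of $V_m$. Restricting $W-\Omega=U\widetilde WV^\top$ to block $(1,m)$ gives $\mathbf 1\mathbf 1^\top=U'\widetilde W_{1m}V'^\top$.

The matrices $U',V'$ are square, with $U'U'^\top=I-\Pi_U+o(1)$ and $V'V'^\top=I-\Pi_V+o(1)$ in operator norm. Both right-hand sides are bounded below by Assumption 3.1.2. Hence $\widetilde W_{1m}=(\ell+o(1))\sqrt{N_1T_m}\,pp'^\top$ for unit vectors $p,p'$. Lemmas A.1.3 and A.1.4(i) finish the proof, the limit being symmetric. □

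## A.2 Proof of Lemmas and Proposition

### A.2.1 Proof of Lemma A.1.1

*Step 1: upper bound.* We use Bandeira et al. [2023, Theorem 2.1 and Lemma 2.4 (Lehner's formula)] in the following form. Let $S$ be a centered symmetric Gaussian $d\times d$ matrix and let $Z\succ0$ be deterministic. With probability at least $1-1/d$,
$$S\preceq Z^{-1}+\mathbb E[SZS]+C\|\operatorname{Cov}(S)\|_{op}^{1/4}\|\mathbb ES^2\|_{op}^{1/4}(\log d)^{3/4}I.$$

Fix $(K_{ab})_{b\le a}$ of total Frobenius norm one. Let $S$ be the symmetric dilation of the block matrix $(X_{ab}\otimes K_{ab})$. The error term is then $o(\sqrt N)$. Take $Z$ block diagonal, with blocks $I_{N_a}\otimes Z_a$ and $I_{T_b}\otimes Z_b'$. Evaluating the inequality at the vectorized frames gives, simultaneously for all frames,
$$2\langle X,M^o\rangle\le\sum_a\operatorname{tr}\Big(Z_a^{-1}+N_aZ_a\sum_{b\le a}K_{ab}K_{ab}^\top\Big)+\sum_b\operatorname{tr}\Big(Z_b'^{-1}+T_bZ_b'\sum_{a\ge b}K_{ab}^\top K_{ab}\Big)+o(\sqrt N).$$
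The infimum of the $a$-th term over $Z_a$ is $2\sqrt{N_a}\|M_{a\bullet}\|_{tr}$, and similarly for $b$. These infima and the left side are $O_P(\sqrt N)$-Lipschitz in $K$. A finite net and homogeneity therefore give, uniformly in $M$,
$$\langle X,M^o\rangle\le\sum_a\big(\sqrt{N_a}\|M_{a\bullet}\|_{tr}+\sqrt{T_a}\|M_{\bullet a}\|_{tr}\big)+o_P(\sqrt N)\|M^o\|_F.$$

Since $h_a+1-h_b\le1$ for $b\le a$,
$$\|M^o\|_F^2\ge\sum_a\big(h_a\|M_{a\bullet}\|_F^2+(1-h_a)\|M_{\bullet a}\|_F^2\big).$$
Summing over the pieces of the majorant gives $\sum_a(h_a\rho_a+(1-h_a)\kappa_a)=\sum_a\rho_a$. Completing squares, we obtain for near-optimal $M$
$$\Phi(M)\le kN\sum_a\rho_a-\sum_{a}\sum_{l\le k}\Big[h_a\big(\xi_l(M_{a\bullet})-\sqrt{N\rho_a}\big)^2+(1-h_a)\big(\xi_l(M_{\bullet a})-\sqrt{N\kappa_a}\big)^2\Big]+o_P(N).\tag{A.8}$$

*Step 2: lower bound.* Suppose first that $d_1,\dots,d_{m-1}>0$. Put
$$z_0=0,\quad z_1=1,\quad z_{a+1}=z_a\frac{d_a+\kappa_{a+1}}{d_a},\qquad x_a^2=\frac{\rho_a}{z_a},\quad y_b^2=z_b-z_{b-1},$$
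with $x_a,y_b>0$. Telescoping gives $\sum_{a\ge b}x_a^2=(d_{b-1}+\kappa_b)/z_b$. So the triangular array $(x_a^2y_b^2)_{b\le a}$ has row sums $\rho_a$ and column sums $\kappa_b$. If some $d_a$ vanishes, add $\epsilon$ to $\kappa_1$ and $\rho_m$ in this construction, and let $\epsilon\downarrow0$ at the end.

Start from fixed unit vectors $v_b^1$ and alternate two steps:

- obtain $u_a^j$ by orthonormalizing $\sum_{b\le a}y_bX_{ab}v_b^j$ against $u_a^1,\dots,u_a^{j-1}$;
- obtain $v_b^{j+1}$ by orthonormalizing $\sum_{a\ge b}x_aX_{ab}^\top u_a^j$ against $v_b^1,\dots,v_b^j$.

Given the earlier matrix–vector products, each projected vector is an isotropic Gaussian on the relevant orthogonal complement. Its variance is $\sum_{b\le a}y_b^2$ or $\sum_{a\ge b}x_a^2$, respectively. Hence, for $u^j=(x_au_a^j)_a$ and $v^j=(y_bv_b^j)_b$,
$$\frac{u^{j\top}Xv^j}{\sqrt N}\to\sum_a\sqrt{\nu_a\rho_a},\qquad\frac{u^{j\top}Xv^{j+1}}{\sqrt N}\to\sum_b\sqrt{\tau_b\kappa_b}.$$
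All other $u^{i\top}Xv^j$ vanish, and the two limits sum to $\sum_a\rho_a$.

Take $k$ disjoint intervals $I_l$ of $n$ integers each, and let $M=n^{-1}\sum_l\sum_{i,j\in I_l}u^iv^{j\top}$. Then $\|M^o\|_F^2=k\sum_a\rho_a$ and
$$\Phi(\sqrt NM)=kN\Big(\sum_a\rho_a-O(1/n)\Big)+o_P(N).$$
As $n$ is arbitrary, this proves the formula for $\sup\Phi$. The first two limits now follow from (A.8).

*Step 3: the remaining limits.* The matrix $R_a=[R_{a-1}',M_{\bullet a}]$ has rank $k$. So $M_{\bullet a}M_{\bullet a}^\top$ equals $N\kappa_a$ times the projection on $\operatorname{col}(R_a)$, up to $o_P(N)$. The same argument applies to rows, and therefore
$$\xi_l^2(R_a)=\xi_l^2(R_{a-1}')+N\kappa_a+o_P(N)=\xi_l^2(R_a')+N\rho_a+o_P(N).$$
Induction gives the third limit.

Factor $M=\mathsf U\mathsf V^\top$ with $k$ columns. Let $\mathsf A_a$ be the Gram matrix of $\mathsf U$ over cohorts $\ge a$, and $\mathsf B_a$ that of $\mathsf V$ over periods $\le a$. All eigenvalues of $\mathsf A_{a+1}\mathsf B_a/N$ tend to $d_a$, and all those of $\mathsf A_{a+1}\mathsf B_{a+1}/N$ tend to $d_a+\kappa_{a+1}$. So, in the semidefinite order, $\mathsf B_a$ lies between the matrices
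$$\Big(\frac{d_a}{d_a+\kappa_{a+1}}\pm o_P(1)\Big)\mathsf B_{a+1}.$$
The eigenvalues of $\mathsf A_1\mathsf B_1/N$ tend to $\kappa_1$, and those of $\mathsf A_1\mathsf B_m$ are the $\xi_l^2(M)$. This gives the last limit. □

### A.2.2 Proof of Lemma A.1.2

By rotation invariance within the cohort, we may assume that $p$ selects one row $i$. Let $M_i$ denote the observed part of that row.

For standard Gaussian data, the maximizer $M'$ of $\Phi$ is unique by Proposition 3.2.1, and $\mathbb E\|M'^o\|_F^2=O(N)$. The rows of a cohort are exchangeable, so $\|M_i'\|^2=O_P(1)$.

Let $X'$ be $X$ with row $i$ multiplied by $1+\eta$, where $\eta=1/(\epsilon\sqrt N)$. This rescales $O(N)$ coordinates, so the likelihood ratio has bounded second moment. By contiguity, the maximizer $M'$ for the data $X'$ also satisfies $\|M_i'\|^2=O_P(1)$.

Rescaling a row does not increase rank, so $\langle X_i',M_i'\rangle=\|M_i'\|^2$. Optimality of $M'$ for $X'$ now gives, for every $M$,
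$$\Phi(M)+2\eta\langle X_i,M_i\rangle\le\sup\Phi+2\eta\|M_i'\|^2.$$
Halving row $i$ of $M$ shows that $\frac34\|M_i\|^2-\langle X_i,M_i\rangle\le\operatorname{exc}(M)$. Combining the two,
$$\|M_i\|^2\le\tfrac43\|M_i'\|^2+\tfrac43\big(1+\tfrac12\epsilon\sqrt N\big)\operatorname{exc}(M).$$
This proves the bound for large $N$. Columns are treated in the same way. □

### A.2.3 Proof of Lemma A.1.3

*Step 1: coordinates.* Rotate each cohort and period so that every $X_{aa}$ is diagonal, with entries $s_1\ge s_2\ge\cdots$. We suppress $a$, pad with zeros and write $\beta_i=s_i^2$.

The rotations can be taken Haar distributed and independent of the $s_i$. Given the $s_i$, the other observed blocks are then standard Gaussian, and $G_a$ is the leading $k\times k$ corner of $X_{a+1,a}$. Moreover $p=\phi/\|\phi\|$ and $p'=\psi/\|\psi\|$ for further independent standard Gaussian vectors $\phi,\psi$.

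We use two facts about Wishart matrices.

- The top $k+1$ values $\beta_i$, centered at $(\sqrt{N_a}+\sqrt{T_a})^2$ and divided by $N^{1/3}$, converge jointly in law to almost surely distinct limits [Ramírez et al., 2011, Theorem 1.4].
- For any $\epsilon>0$, with high probability every $\beta_i$ with $i\le\min(N_a,T_a)/2$ is within $N^{1/3+\epsilon}i^{-1/3}$ of its Marchenko–Pastur quantile [Bloemendal et al., 2014, Theorem 2.10].

So with high probability $\beta_k-\beta_{k+1}\ge N^{0.3}$, and $\beta_k-\beta_i\ge cN^{1/3}i^{2/3}$ for $i\ge N^{0.05}$. For fixed small $\eta>0$ it follows that
$$\sum_{k<i\le\eta N}\frac1{\beta_k-\beta_i}\le C\eta^{1/3},\qquad\sum_{i>k}\frac1{(\beta_k-\beta_i)^2}=o_P(N^{-1/2}).\tag{A.9}$$
Combine the first bound with the value of the Marchenko–Pastur Stieltjes transform at its upper edge. For $l\le k$ this gives
$$\sum_{k<i\le N_a}\frac1{\beta_l-\beta_i}\xrightarrow{p}h_a,\qquad\sum_{k<i\le T_a}\frac1{\beta_l-\beta_i}\xrightarrow{p}1-h_a.\tag{A.10}$$

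Put $S_{ab}=P_a^\top X_{ab}Q_b$, and abbreviate $S_a=S_{a+1,a}$ and $K_a=K_{a+1,a}$. Define
$$e_a=\sum_{l\le k}\beta_l-\|S_{aa}\|_F^2\ge0,\qquad e=\sum_ae_a,\qquad\Phi_0=\sum_a\sum_{l\le k}\beta_l.$$
Then
$$\Phi(M)=\Phi_0-e+\sum_{b<a}\|S_{ab}\|_F^2-\sum_{b\le a}\|K_{ab}-S_{ab}\|_F^2.\tag{A.11}$$

Let $\zeta_a$ stack the rows $i>k$ of $P_a$ and $Q_a$. Let $D_a$ be the restriction to those coordinates of
$$s_k\begin{pmatrix}s_kI&-X_{aa}\\-X_{aa}^\top&s_kI\end{pmatrix}.$$
It is a direct sum over $i$ of blocks of size at most two. The $i$-th block has eigenvalues at least $(\beta_k-\beta_i)/2$, and its inverse has diagonal entries $1/(\beta_k-\beta_i)$. Finally, put
$$e'=\sum_a\operatorname{tr}\zeta_a^\top D_a\zeta_a,\qquad\omega_a=h_{a+1}+1-h_a<1,\qquad K_a^*=\frac{G_a}{1-\omega_a}.$$

*Step 2: bounds valid for all frames.* Choose a cut $j=k$ or $j=\lfloor\eta N\rfloor$. Superscript $1$ denotes the first $j$ coordinates of a cohort or period, and superscript $2$ the rest. This splits $S_{ab}$ into four terms, such as $S_{ab}^{(21)}=P_a^{(2)\top}X_{ab}^{(21)}Q_b^{(1)}$.

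For $b<a$, consider $u^\top X_{ab}^{(11)}v$ with $u,v$ in the unit balls. Restrict $u$ by $\sum_{k<i\le j}(\beta_k-\beta_i)u_i^2\le s^2$, and $v$ likewise. By Sudakov–Fernique and (A.9), the expected supremum is at most $C(1+\eta^{1/6}s)$. It exceeds its mean by $\eta^{1/6}s+x$ with probability at most $e^{-(\eta^{1/6}s+x)^2/2}$. A union bound over integers $s$ gives the first inequality below. The same argument without a cut gives the second:
$$\|S_{ab}^{(11)}\|_F\le O_P(1)+C\eta^{1/6}\sqrt{e'},\qquad\|S_{ab}\|_F\le O_P(1)+C\sqrt{e'}.\tag{A.12}$$

Next let
$$E_a=\operatorname{diag}\Big(h_a^{-1/2}X_{a,a-1}^{(21)},\ (1-h_a)^{-1/2}X_{a+1,a}^{(12)\top}\Big).$$
Use $\phi^{(2)}$ and $\psi^{(2)}$ in place of the absent blocks for $a=1$ and $a=m$. Let $D$ be the part of $D_a$ beyond the cut. By (A.10), the conditional mean of $E_a^\top D^{-1}E_a$ is at most $(1+o_P(1))I$.

By Hanson–Wright and a net, the deviation from this mean is $o_P(1)$ for $j=k$. For $j=\lfloor\eta N\rfloor$ it is, with high probability, at most
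$$C\big(\sqrt j\,\|D^{-1}\|_F+j\|D^{-1}\|_{op}\big)\le C\eta^{1/6},$$
because $j\|D^{-1}\|_{op}\le C\eta^{1/3}$ and $\operatorname{tr}D^{-1}\le C$. Thus $\sum_a\|E_a^\top\zeta_a^{(2)}\|_F^2\le(1+\epsilon_j)e'$, where $\epsilon_j$ is $o_P(1)$ or $C\eta^{1/6}$, respectively. By Cauchy–Schwarz,
$$\sum_{a<m}\frac{\|S_a^{(12)}+S_a^{(21)}\|_F^2}{\omega_a}+\Psi\le(1+\epsilon_j)e',\qquad\Psi:=\|P_1^{(2)\top}\phi^{(2)}\|^2+\|Q_m^{(2)\top}\psi^{(2)}\|^2.\tag{A.13}$$

Lastly,
$$\|S_a^{(22)}\|_F\le o_P(1)\,e'\ \ (j=k),\qquad\|S_a^{(22)}\|_F\le O_P(N^{-1/2})\,e'\ \ (j=\lfloor\eta N\rfloor).\tag{A.14}$$
The first bound is Chevet's inequality with weights $(\beta_k-\beta_i)^{-1/2}$ on both sides. These have vanishing maximum and bounded sum of squares. The second uses $\|X\|_{op}=O_P(\sqrt N)$ and $\|\zeta_a^{(2)}\|_F^2=O_P(e'/N)$.

*Step 3: a competitor.* Take $j=k$. Let $\bar D_a\succeq D_a$ be defined with $s_1$ in place of $s_k$, and choose
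$$\zeta_a=\bar D_a^{-1}\begin{pmatrix}X_{a,a-1}^{(21)}K_{a-1}^{*\top}\\ X_{a+1,a}^{(12)\top}K_a^*\end{pmatrix},$$
with absent terms set to zero. By (A.9), $\|\zeta_a\|_F^2=o_P(N^{-1/2})$. Complete the frames by $P_a^{(1)}=(I-P_a^{(2)\top}P_a^{(2)})^{1/2}$, and likewise for $Q_a$. Expanding the square roots,
$$e_a\le2s_1\Big(\sum_{l\le k}s_l-\operatorname{tr}S_{aa}\Big)\le\operatorname{tr}\zeta_a^\top\bar D_a\zeta_a+O_P(N\|\zeta_a\|_F^4).$$
The Gaussian quadratic forms involved have vanishing variance by (A.9), and their means are given by (A.10). Together with (A.14), this yields $e'=O_P(1)$ and
$$e\le\sum_a\omega_a\|K_a^*\|_F^2+o_P(1),\qquad S_a=G_a+\omega_aK_a^*+o_P(1)=K_a^*+o_P(1).$$

Take the rank-$k$ matrix with $K_{aa}=S_{aa}$ and $K_a=K_a^*$. In any rank-$k$ matrix with invertible $K_{aa}$,
$$K_{ab}=K_{a-1}K_{a-1,a-1}^{-1}K_{a-1,b}\qquad(a\ge b+2).\tag{A.15}$$
Here these blocks are $O_P(N^{-1/2})$, so by (A.12) they contribute $o_P(1)$ to (A.11). Therefore
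$$\sup\Phi\ge\Phi_0+\sum_{a<m}\frac{\|G_a\|_F^2}{1-\omega_a}-o_P(1).\tag{A.16}$$

*Step 4: localization.* Let $M$ be near-optimal, with frames chosen so that $S_{aa}\succeq0$. All $d_a$ vanish, so Lemma A.1.1 gives $\|K_{ab}\|_F=o_P(\sqrt N)$ for $b<a$. By (A.11) and (A.16), $e=o_P(N)$, and both $S_{aa}/s_k$ and $K_{aa}/s_k$ tend to $I$.

Stacking $P_a$ and $Q_a$ and dividing by $\sqrt2$ gives an orthonormal frame. Expanding it in the eigenvectors of the dilation of $X_{aa}$ shows that
$$\operatorname{tr}\zeta_a^\top D_a\zeta_a\le2s_k\Big(\sum_{l\le k}s_l-\operatorname{tr}S_{aa}\Big).$$
Since $\xi_l(S_{aa})\le s_l$, the right side is at most $(1+o_P(1))e_a$. Thus $e'\le(1+o_P(1))e$.

Take $j=\lfloor\eta N\rfloor$ with $\eta$ small. Bounds (A.12)–(A.14) and $e=o_P(N)$ give $\sum_a\|S_a\|_F^2\le\omega e+O_P(1)$ for a constant $\omega<1$. By (A.12) and (A.15), the blocks with $a\ge b+2$ contribute at most $o_P(1)(1+\sqrt e)\sum_a\|K_a\|_F$ to (A.11). Comparison with (A.16) now shows that $e$ and all $K_a$ are $O_P(1)$.

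*Step 5: the limit.* Take $j=k$. We now have $\zeta_a=o_P(1)$ and $S_{aa}/s_k\to I$. After a common rotation of $P_a$ and $Q_a$, both $P_a^{(1)}$ and $Q_a^{(1)}$ therefore tend to $I$. By (A.14), $S_a=G_a+S_a^{(12)}+S_a^{(21)}+o_P(1)$. Inserting (A.13) into (A.11) and completing the square,
$$\Phi(M)\le\Phi_0+\sum_{a<m}\Big[\frac{\|G_a\|_F^2}{1-\omega_a}-\frac{1-\omega_a}{\omega_a}\|S_a-K_a^*\|_F^2-\|K_a-S_a\|_F^2\Big]-\Psi+o_P(1).$$
By (A.16), $K_a=K_a^*+o_P(1)$ and $\Psi=o_P(1)$. The latter gives $\sqrt{N_1}P_1^\top p=\phi^{(1)}+o_P(1)$ and $\sqrt{T_m}Q_m^\top p'=\psi^{(1)}+o_P(1)$.

For $a<b$, the rank constraint forces
$$K_{ab}=K_{aa}K_a^{-1}K_{a+1,a+1}\cdots K_{b-1}^{-1}K_{bb}.$$
Since $1-\omega_a=h_a-h_{a+1}$, all the stated expansions follow, and $J=\phi^{(1)\top}H\psi^{(1)}+o_P(1)$.

Finally, the kernel of a $k\times(k+1)$ standard Gaussian matrix $[G,-\psi^{(1)}]$ is a uniformly distributed line. Hence $G^{-1}\psi^{(1)}$ has the law of $\psi^{(1)}/Z$, with $Z$ an independent standard normal variable. Applying this $m-1$ times gives the limit of $J$. □

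### A.2.4 Proof of Lemma A.1.4

If $r=0$ there is nothing to prove, so let $r\ge1$.

(i) By (A.3), $X$ is Gaussian with a mean $\mu$ of bounded norm. By (A.2) and (A.4), its covariance differs from the identity by an operator of rank $O(N)$ and norm $O(1/N)$. So its law is within $o(1)$ of $\mathcal N(\mu,I)$ in total variation, which gives contiguity.

The pair $(\|H\|_F,J)$ is invariant under rotations within cohorts $2,\dots,m$ and periods $1,\dots,m-1$. We may thus replace $\mu$ by $g\mu$, with $g$ Haar distributed on this group. Every observed block is rotated on at least one side, so the bounded variable $\langle\mu,g\mu\rangle$ has second moment $O(1/N)$. The $\chi^2$ divergence of the mixture from $\mathcal N(0,I)$ is $\mathbb Ee^{\langle\mu,g\mu\rangle}-1\to0$.

(ii) By (A.3), (A.4) and $\dim\mathcal K=O(N)$, we have $\|\Pi_{\mathcal K}(Y-\bar L)\|_F=O_P(1)$. Comparing the loss of $\widehat L_{r+k}$ with that of $L^*$ gives
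$$\|\mathcal P_{\mathcal O}(\widehat L_{r+k}-L^*)\|_F\le2\sqrt{m(2r+k)}\,\|\mathcal P_{\mathcal O}\varepsilon\|_{op}=O_P(\sqrt N).$$

Consider any $L=\bar L+\Delta$ with $\|\mathcal P_{\mathcal O}\Delta\|_F=O_P(\sqrt N)$. In $[U_0,U]^\top L[V_0,V]$, the corner $U_0^\top LV_0$ has inverse of norm $O(1/N)$. Its Schur complement is
$$M=U^\top\Delta V-\Gamma(\Delta),\qquad\Gamma(\Delta)=U^\top\Delta V_0(U_0^\top LV_0)^{-1}U_0^\top\Delta V.$$
Thus $\operatorname{rank}L=r+\operatorname{rank}M$ and $\|\Gamma(\Delta)\|_{tr}\le Cw(\Delta)^2/N$. Since $\|X-M^o\|_{op}=O_P(\sqrt N)$, (A.2) gives, when $\operatorname{rank}L\le r+k$,
$$\|\mathcal P_{\mathcal O}(Y-L)\|_F^2=\|X\|_F^2-\sup\Phi+\mathcal E(L)+O_P(N^{-1/2})\,w(\Delta)^2,\tag{A.17}$$
where $\mathcal E(L)=\|\Pi_{\mathcal K}(Y-L)\|_F^2+\operatorname{exc}(M)$.

We construct a competitor. Let $M'$ maximize $\Phi$, and put $\Delta''=\Pi_{\mathcal K}(Y-\bar L)+UM'^oV^\top$. Lemma A.1.2 gives $w(\Delta'')=O_P(1)$. Define $\Delta'$ by
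$$w(\Delta'-\Delta'')=0,\qquad U^\top\Delta'V=M'+\Gamma(\Delta'').$$
Then $\bar L+\Delta'$ has Schur complement $M'$. By (A.1), $\|\mathcal P_{\mathcal O}(\Delta'-\Delta'')\|_F=O_P(1/N)$, so $\mathcal E(\bar L+\Delta')=O_P(N^{-2})$.

Now take $L=\widehat L_{r+k}$. Optimality and (A.17) give
$$\mathcal E(L)\le O_P(N^{-1/2})(1+w(\Delta)^2).$$
On the other hand, (A.2) and Lemma A.1.2 give, for every fixed $\epsilon>0$,
$$w(\Delta)^2\le O_P(1)+\epsilon\sqrt N\,\mathcal E(L).$$
The $O_P$ factor in the first inequality does not depend on $\epsilon$. Choosing $\epsilon$ small relative to it yields $\mathcal E(L)=O_P(N^{-1/2})$ and $w(\Delta)=O_P(1)$. The stated bounds follow.

Finally, block elimination reduces $[U_0,U]^\top L[V_0,V]$ to $\operatorname{diag}(U_0^\top LV_0,M)$ using factors $I+O_P(1/N)$. This gives the lower bound on $\xi_{r+k}(\widehat L_{r+k})$. □

### A.2.5 Proof of Proposition 3.2.1

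Let $\mathcal X$ be the closed set of arrays on $\mathcal O$ whose rectangles $R_1,\dots,R_m$ all have rank at most $q$. It contains $\mathcal P_{\mathcal O}L$ whenever $\operatorname{rank}L\le q$. Almost every point has a unique nearest point in a closed set. It therefore suffices to show that the nearest point to the data almost surely has exactly one completion of rank at most $q$, and that this rank is $q$.

Suppose that $\operatorname{rank}R_a<q$ at the nearest point. Block $(a,a)$ lies in no other rectangle, so any rank-one matrix can be added there without leaving $\mathcal X$. The residual then vanishes on that block, forcing $\operatorname{rank}Y_{aa}<q$, which is a null event. So the nearest point lies in the relatively open set $\mathcal M\subset\mathcal X$ where every $R_a$ has rank $q$.

Consider the part of $\mathcal M$ where all diagonal blocks have rank $q$. It is smoothly parametrized by those blocks and arbitrary $q\times q$ matrices $K_1,\dots,K_{m-1}$, the other blocks being given by (A.15). If all $K_a$ are invertible, there is exactly one completion of rank $q$. The exceptions form a null subset of this manifold.

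The maps $Z\mapsto\mathcal P_{\mathcal O}(gZg')$, with $g,g'$ invertible and block upper triangular, preserve $\mathcal M$ and carry completions to completions. A generic such map moves any given point of $\mathcal M$ into the part just considered. Hence $\mathcal M$ is a manifold whose exceptional points form a null subset.

The data equal their nearest point plus a normal vector. The normal bundle of $\mathcal M$ has dimension $|\mathcal O|$, and its part over the exceptional set is null. The image of that part under the smooth addition map is therefore Lebesgue null. □
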